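\documentclass[letterpaper,10pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]

\newcommand{\W}{\mathbf{W}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\Lam}{\mathbf{\Lambda}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\begin{document}

\title{A Short Proof of the Spectral Norm Certificate for Incremental Dissipativity in Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Incremental dissipativity limits how far an adversarial perturbation can move the output of a neural network. Aquino, Rahnama, Seiler, Lin, and Gupta certify this property by a linear matrix inequality for each layer, and their main theorem derives that inequality from a spectral norm bound. This work replaces their block diagonal dominance argument by one application of the Cauchy--Schwarz inequality. As printed, the theorem omits three conditions that its proof uses, and we show that it is false without any one of them. We prove it under these conditions with the original bound and multiplier, in a form that also admits activation slopes of both signs. We also give a scalar test that decides all remaining cases and yields the largest possible spectral norm bound.
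\end{abstract}

\begin{IEEEkeywords}
Neural Networks, Incremental Dissipativity, Linear Matrix Inequalities, Spectral Regularization
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{S}{mall} changes to the input of a neural network can alter its prediction \cite{szegedy}. A robustness certificate addresses this problem by bounding the change in the output. To be useful during training, it should reduce to a condition on the weights that is cheap to impose, as in spectral normalization \cite{miyato}.

Many certificates describe the activation function by quadratic constraints. This approach has produced semidefinite programs for estimating Lipschitz constants \cite{lipsdp}, verifying safety \cite{fazlyab}, certifying general incremental bounds \cite{hashemi}, and training under a Lipschitz constraint \cite{pauli}. Later works avoid the numerical solver, through analytical solutions in \cite{araujo} and through a parameterization of dissipative layers in \cite{lipkernel}.

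Passivity indices were related to the spectral norms of the layers in \cite{rahnama}. Aquino \emph{et al.}~\cite{aquino} then gave a Linear Matrix Inequality (LMI) that certifies incremental dissipativity of a layer. Their main result \cite[Theorem~4]{aquino}, on which their training method rests, is a spectral norm bound that makes the LMI feasible. Its proof invokes the theory of block diagonally dominant matrices \cite{feingold} and checks four conditions in four separate claims. It uses the inverses of both diagonal blocks and three properties of the smallest singular value. We know of no other proof.

In this work, we bound the quadratic form of the LMI from below by a perfect square. This has three benefits. One, the proof takes a few lines and needs no result beyond the Cauchy--Schwarz inequality. Two, it shows which hypotheses are required. The statement printed in \cite{aquino} cannot be proved literally, because it fails for a single neuron when any of three tacit conditions is dropped. Theorem~\ref{thm:main} contains all of its valid cases when the two slope bounds do not have opposite signs, as for ReLU, leaky ReLU, and tanh, and corrects it otherwise. Three, the same quadratic form gives a necessary and sufficient test, Theorem~\ref{thm:exact}, which settles every other case.

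The LMI, the bound, and the value of the multiplier are due to \cite{aquino}, and the quadratic constraint on the activation comes from \cite{lipsdp,fazlyab}. Estimating the cross term of a block quadratic form and completing a square are standard devices. Our contribution is to show that they suffice here and to find the exact range in which the theorem holds.

\section{Background}

We consider a layer $\y=\phi(\W\x+\mathbf{b})$, where the scalar function $\phi$ acts on each coordinate. The matrix $\W$ is arbitrary, so it may represent a convolution. We write $\norm{\x}$ for the Euclidean norm. Following \cite{aquino}, $\norm{\W}_2$ and $\norm{\W}_i$ denote the square roots of the largest and smallest eigenvalues of $\W^\top\W$.

\paragraph*{Activation functions}
Only the slopes of $\phi$ matter.

\begin{defn}
Let $\alpha\le\beta$. The function $\phi$ is incrementally sector bounded by $[\alpha,\beta]$ if $\phi(u)-\phi(v)$ lies between $\alpha(u-v)$ and $\beta(u-v)$ for all real $u$ and $v$.
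\end{defn}

We assume this throughout, and set $m=(\alpha+\beta)/2$ and $p=\alpha\beta$. Note that $m^2-p=(\beta-\alpha)^2/4\ge0$.

\paragraph*{Dissipativity}
For matrices $\mathbf{Q}=\mathbf{Q}^\top$, $\mathbf{S}$, and $\mathbf{R}=\mathbf{R}^\top$, define the supply rate
\[
s(\x,\y)=\y^\top\mathbf{Q}\y+2\y^\top\mathbf{S}\x+\x^\top\mathbf{R}\x .
\]

\begin{defn}
The layer is incrementally QSR dissipative if $s(\x_1-\x_2,\y_1-\y_2)\ge0$ for all inputs $\x_1,\x_2$ with outputs $\y_1,\y_2$. It is incrementally sector bounded with indices $(\nu,\delta)$ if this holds with
\begin{equation}\label{eq:qsr}
\mathbf{Q}=-\delta\I,\qquad \mathbf{S}=\tfrac12\I,\qquad \mathbf{R}=-\nu\I .
\end{equation}
\end{defn}

\section{Certifying Incremental Sector Boundedness}

The certificate of \cite{aquino} asks for a diagonal matrix $\Lam$ with entries $\lambda_j\ge0$ such that
\begin{equation}\label{eq:lmi}
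\mathbf{M}=\begin{bmatrix}
\mathbf{Q}+\Lam & \mathbf{S}-m\Lam\W\\
\mathbf{S}^\top-m\W^\top\Lam & \mathbf{R}+p\W^\top\Lam\W
\end{bmatrix}\succeq0 .
\end{equation}
Let $q(\x,\y)$ be the quadratic form of $\mathbf{M}$ at the vector with upper block $\y$ and lower block $\x$. For completeness, we first recover \cite[Theorem~1]{aquino} by writing the usual multiplier argument \cite{lipsdp,fazlyab} as one identity.

\begin{thm}\label{thm:lmi}
If \eqref{eq:lmi} is feasible, then the layer is incrementally QSR dissipative.
\end{thm}

\begin{proof}
With $\mathbf{v}=\W\x$, we have
\[
q(\x,\y)=s(\x,\y)+\sum_j\lambda_j(y_j-\alpha v_j)(y_j-\beta v_j).
\]
Take $\x=\x_1-\x_2$ and $\y=\y_1-\y_2$. Then $y_j$ lies between $\alpha v_j$ and $\beta v_j$, so the sum is nonpositive and $s\ge q\ge0$.
\end{proof}

\section{Bounding the Weights of Robust Neural Networks}

From now on we assume \eqref{eq:qsr} with $\delta>0$, so that $\W$ is square. For $\Lam=\lambda\I$, the quadratic form is
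\begin{multline}\label{eq:q}
q(\x,\y)=(\lambda-\delta)\norm{\y}^2+2\y^\top(\tfrac12\x-\lambda m\W\x)\\
+\lambda p\norm{\W\x}^2-\nu\norm{\x}^2 .
\end{multline}
The spectral norm bound of interest has the form
\begin{equation}\label{eq:bound}
\norm{\W}_2\le\frac1{|m|}\left(1-\frac{(\delta+\frac12)(1-\kappa)}{\delta-\nu}\right),
\end{equation}
which presupposes $m\ne0$ and $\delta\ne\nu$. The \emph{printed statement} \cite[Theorem~4]{aquino} takes $\kappa=|p|\norm{\W}_i^2$. It asserts that \eqref{eq:bound} and $\kappa\le1$ imply \eqref{eq:lmi} with $\Lam=\lambda\I$ for some nonnegative $\lambda\ge(\delta-\nu)/(1-\kappa)$. The argument given there also relies on
\begin{equation}\label{eq:tacit}
p\ge0,\qquad \delta>\nu,\qquad \kappa<1 .
\end{equation}
The first condition is used when its Claims~2 and~4 replace $p$ by $|p|$. The other two make the multiplier in its last step positive and finite. Section~\ref{sec:examples} shows that none of them can be omitted.

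\paragraph{The spectral norm theorem}
We let $\kappa$ be the smallest eigenvalue of $p\W^\top\W$. This equals $|p|\norm{\W}_i^2$ when $p\ge0$, so the next result contains the printed statement under \eqref{eq:tacit}. It also applies when $p<0$, where $\kappa=p\norm{\W}_2^2$.

\begin{thm}\label{thm:main}
Let $\kappa$ be the smallest eigenvalue of $p\W^\top\W$. If $\delta>\nu$, $\kappa<1$, and \eqref{eq:bound} holds, then \eqref{eq:lmi} holds with
\[
\Lam=\lambda\I,\qquad \lambda=\frac{\delta-\nu}{1-\kappa}.
\]
\end{thm}

\begin{proof}
The choice of $\lambda$ gives $\lambda-\delta=\lambda\kappa-\nu$. Call this number $c$. Multiplied by $\lambda|m|>0$, the bound \eqref{eq:bound} reads $\frac12+\lambda|m|\norm{\W}_2\le c$. Hence $c>0$ and $\norm{\frac12\x-\lambda m\W\x}\le c\norm{\x}$. Since $p\norm{\W\x}^2\ge\kappa\norm{\x}^2$, the Cauchy--Schwarz inequality applied to \eqref{eq:q} gives, for all $\x$ and $\y$,
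\begin{align*}
q(\x,\y)&\ge c\norm{\y}^2-2c\norm{\y}\norm{\x}+c\norm{\x}^2\\
&=c\,(\norm{\y}-\norm{\x})^2\ge0.\qedhere
\end{align*}
\end{proof}

The main result is now proved, and nothing below is needed for it. We add two observations.
\begin{itemize}
\item At this value of $\lambda$, the scalar conditions of Claims~3 and~4 in \cite{aquino} both become the inequality $\frac12+\lambda|m|\norm{\W}_2\le c$. The saving lies in the passage from there to the LMI. We do not use the theorem of \cite{feingold}, the invertibility of the blocks, or the product, inverse, and shift rules for $\norm{\cdot}_i$.
\item The only property of $\mathbf{S}$ that enters is $\norm{\mathbf{S}}_2\le\frac12$. Replacing $\frac12\x$ by $\mathbf{S}\x$ proves the theorem for every such $\mathbf{S}$, including layers whose input and output dimensions differ.
\end{itemize}

\paragraph{The cases outside \eqref{eq:tacit}}
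The hypotheses of the printed statement involve $\W$ only through its singular values. We therefore ask for which parameters and singular values its conclusion is guaranteed.

If $|p|\norm{\W}_i^2=1$, the asserted bound on $\lambda$ is undefined. If $\delta<\nu$, no list of singular values guarantees the conclusion. Indeed, take $\phi(v)=\alpha v$ and a diagonal $\W$ with the given singular values, signed so that $g=\alpha W_{11}\le0$. A unit increment in the first coordinate has supply $-\delta g^2+g-\nu<0$, so \eqref{eq:lmi} is infeasible by Theorem~\ref{thm:lmi}. Thus Theorem~\ref{thm:main} omits no valid case with $p\ge0$. The following test holds for both signs of $p$ and settles what is left.

\begin{thm}\label{thm:exact}
Let $w\ge0$ and $\lambda\ge0$, and define
\[
D(\lambda)=(\lambda-\delta)(\lambda pw^2-\nu)-(\tfrac12+\lambda|m|w)^2 .
\]
The following are equivalent.
\begin{enumerate}
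\item $\lambda>\delta$ and $D(\lambda)\ge0$.
\item $\Lam=\lambda\I$ solves \eqref{eq:lmi} for every $\W$ with $\norm{\W}_2\le w$.
\item $\Lam=\lambda\I$ solves \eqref{eq:lmi} for some diagonal $\W$ with $|W_{11}|=w$ and $mW_{11}\le0$.
\end{enumerate}
\end{thm}

\begin{proof}
Assume 1) and put $c=\lambda-\delta$. Completing the square in \eqref{eq:q} gives
\begin{multline*}
c\,q(\x,\y)=\norm{c\y+\tfrac12\x-\lambda m\W\x}^2-(c\nu+\tfrac14)\norm{\x}^2\\
+\lambda m\,\x^\top\W\x-\lambda(\lambda m^2-cp)\norm{\W\x}^2 .
\end{multline*}
Here $\lambda m^2-cp\ge0$, because $p\le m^2$ and $0<c<\lambda$. If $\norm{\W}_2\le w$, then $m\,\x^\top\W\x\ge-|m|w\norm{\x}^2$ and $\norm{\W\x}\le w\norm{\x}$. Hence $c\,q(\x,\y)\ge D(\lambda)\norm{\x}^2\ge0$, which proves 2). Taking $\W=\pm w\I$ shows that 2) implies 3). Under 3), $\mathbf{M}$ has the positive semidefinite principal submatrix
\[
\begin{bmatrix}
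\lambda-\delta & \frac12+\lambda|m|w\\
\frac12+\lambda|m|w & \lambda pw^2-\nu
\end{bmatrix}.
\]
Its determinant is $D(\lambda)$, and its nonzero off-diagonal entry forces $\lambda>\delta$. This proves 1).
\end{proof}

Every list of singular values with maximum $w$ is realized by a diagonal matrix of the kind in 3). Consequently, the printed conclusion holds for all matrices with those singular values if and only if some $\lambda$ in the printed range satisfies 1). Choosing $\lambda$ freely gives the best bound on the spectral norm.

\begin{cor}\label{cor:sharp}
Let $\alpha<\beta$, $w>0$, and $\ell=w\max(|\alpha|,|\beta|)$. Then \eqref{eq:lmi} is feasible for every $\W$ with $\norm{\W}_2\le w$ if and only if
\begin{equation}\label{eq:sharp}
\delta\ell^2+\ell+\nu\le0 .
\end{equation}
In that case $\Lam=\frac{2\delta\ell+1}{(\beta-\alpha)w}\,\I$ is a solution.
\end{cor}

\begin{proof}
Put $r=(\beta-\alpha)w/2$, so that $0<r\le\ell$. Substituting $|m|w=\ell-r$ and $pw^2=\ell(\ell-2r)$ gives
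\[
D(\lambda)=-(\lambda-\delta)(\delta\ell^2+\ell+\nu)-(\lambda r-\delta\ell-\tfrac12)^2 .
\]
The choice $\lambda=(\delta\ell+\frac12)/r$ exceeds $\delta$ and cancels the last square, so \eqref{eq:sharp} is sufficient by Theorem~\ref{thm:exact}. Conversely, choose $\gamma\in\{\alpha,\beta\}$ and $\W=\pm w\I$ with $\gamma\W=-\ell\I$. For $\phi(v)=\gamma v$, a unit increment has supply $-(\delta\ell^2+\ell+\nu)$. Theorem~\ref{thm:lmi} then shows that \eqref{eq:sharp} is necessary.
\end{proof}

\section{Numerical Results}\label{sec:examples}

Table~\ref{tab:counter} lists three counterexamples to the printed statement. Each is a single neuron with zero bias that satisfies the printed hypotheses and violates exactly one condition in \eqref{eq:tacit}. The inputs $x_1=-1$ and $x_2=0$ give a negative supply in every case. These layers are therefore not dissipative, and by Theorem~\ref{thm:lmi} no multiplier solves \eqref{eq:lmi}.

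\begin{table}[!t]
\caption{None of the conditions in \eqref{eq:tacit} can be omitted}
\label{tab:counter}
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lccc}
\hline
Violated condition & $p\ge0$ & $\delta>\nu$ & $\kappa<1$\\
\hline
$\phi(v)$ & $\max(-v,2v)$ & $\max(0,v)$ & $v$\\
$[\alpha,\beta]$ & $[-1,2]$ & $[0,1]$ & $[1,1]$\\
$(\nu,\delta)$ & $(-1,1)$ & $(1/2,1/4)$ & $(-1,1)$\\
$W$ & $-1/2$ & $0$ & $-1$\\
$\kappa=|p|W^2$ & $1/2$ & $0$ & $1$\\
Right side of \eqref{eq:bound} & $5/4$ & $8$ & $1$\\
$y_1-y_2$ & $1$ & $0$ & $1$\\
Supply & $-1$ & $-1/2$ & $-1$\\
\hline
\end{tabular}
\end{table}

The printed conclusion also cannot be read as holding for every $\lambda$ above the stated value. For ReLU with $(\nu,\delta)=(-1,1)$ and $W=-1/2$, Theorem~\ref{thm:main} applies with $\lambda=2$. Here $D(\lambda)=(\lambda-2)(10-\lambda)/16$, so the valid multipliers are exactly those in $[2,10]$.

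Finally, consider one leaky ReLU layer with $[\alpha,\beta]=[0.1,1]$ and the indices $(\nu,\delta)=(-2,0.4)$, which \cite{aquino} assigns to an entire network. Theorem~\ref{thm:main} allows spectral norms up to $25/22\approx1.136$ for singular matrices, and up to $(22-\sqrt{334})/3\approx1.241$ for multiples of orthogonal matrices. Corollary~\ref{cor:sharp} allows $(\sqrt{105}-5)/4\approx1.312$ for every matrix and does not require the smallest singular value.

\section{Conclusion}

We proved the spectral norm theorem of \cite{aquino} by bounding the quadratic form of its LMI from below by a perfect square. The bound and the multiplier are unchanged, and examples with one neuron show that the three conditions tacit in the original proof cannot be dropped from the printed statement. Completing the square in the same form decided the remaining cases and gave the largest spectral norm bound that guarantees the certificate.

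\end{document}
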